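# When Can Three-Token Interactions Be Learned from Nearly Linearly Many Samples under Every Distribution?

Claude

*Autonomous unpublished manuscript*

## Abstract

In Buchholz's model of learning from context, each of $N$ tokens belongs to one of a fixed number of hidden classes, and the label of a context is a function $g$ of the classes of its tokens. We ask when labels can be predicted efficiently if contexts follow an arbitrary unknown distribution and a fraction $\eta$ of the labels is wrong. Call $g$ *ambiguous* if two of its level sets support pairwise independent distributions with the same marginals. For contexts of three tokens, we prove that every unambiguous $g$ can be learned to error $O(\eta)+\varepsilon$, for fixed $\varepsilon>0$, in polynomial time from $N^{1+o(1)}$ samples under every distribution. This follows from a worst-case result: any dataset that is nearly consistent with hidden classes can be efficiently and nearly fitted by token embeddings of dimension $N^{o(1)}$. For ambiguous $g$ the sample exponent $3/2$ suffices. It is necessary for statistical query algorithms and, under a planted constraint satisfaction conjecture, for all polynomial-time algorithms with this noise tolerance. For longer contexts, the same criterion governs nearly linear learnability in the same sense, provided any two tokens of a context have mutual information $o(\ln N)$.

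## 1 Introduction

A model trained on sequences of discrete tokens sees a tiny fraction of all possible contexts. It can still generalize when many tokens play the same role. Buchholz [8] isolated this phenomenon in a model where labels depend only on the hidden classes of $I$ tokens. For uniform contexts and random classes, he showed that order $N\ln N$ samples determine the classes. Under further assumptions, gradient flow clusters the token embeddings given order $N^2\ln^2N$ samples. For arbitrary datasets he found an obstruction: deciding whether consistent classes exist is NP-complete already for $I=3$.

These results leave open the case of most interest for language. Real contexts are far from uniform, and the way tokens co-occur depends on their roles. NP-completeness does not settle this case, because a learner can use embeddings richer than class labels. We therefore ask which interactions can be learned efficiently from sparse data, whatever the distribution of contexts.

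Known answers either restrict the interaction or assume random contexts. Matrix methods need only nearly linearly many samples under any distribution [15, 21], which covers labels that are the sign of a sum of two-token interactions. For general three-token interactions, tensor completion [7] and semirandom refutation [1, 14, 16] work at about $N^{3/2}$ samples. For random constraint satisfaction problems, pairwise uniformity is known to mark the limit of nearly linear algorithms [2, 13, 18]; see [6] for its role in approximation and [19] for block models. The closest work is that of Chan, d'Orsi and Xu [9]. For random constraints without literals, they identify independence with arbitrary marginals as the condition governing sum-of-squares refutation. Their algorithms use the randomness of the constraint hypergraph, which in our setting is the list of contexts.

We show that for three tokens no randomness is needed. Our contributions are as follows.

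- For $I=3$ and unambiguous $g$, we give a deterministic polynomial-time algorithm that approximately fits any nearly consistent dataset with embeddings of dimension $N^{o(1)}$. It learns from $N^{1+o(1)}$ samples under every distribution (Theorems 1 and 2).
- We extend the learning result to every fixed $I$ when pairs of tokens have mutual information $o(\ln N)$ (Theorem 3).
- We adapt known arguments to show that ambiguous $g$ require exponent $3/2$ for noise-tolerant learning. This is unconditional for statistical queries and otherwise rests on a conjecture (Theorem 4). Under that conjecture, the exponent for $I=3$ is always $1$ or $3/2$.

**Notation.** We write $[N]=\{1,\dots,N\}$. The letter $C$ denotes constants that may change between occurrences and, unless stated otherwise, depend only on the number of classes $K$ and on $I$. Algorithms use real arithmetic, and a spectral decomposition counts as a polynomial-time operation.

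## 2 Setting and Motivation

Fix $I\ge3$, $K$, and a nonconstant function $g:[K]^I\to\mathbb R$ with image $\mathcal Y$. Let $N\ge2$. Maps $\Pi_i:[N]\to[K]$ assign classes to the tokens of slot $i$. A context $\boldsymbol n\in[N]^I$ has classes $\Pi(\boldsymbol n)=(\Pi_i(n_i))_i$.

The learner receives $S$ independent samples $(\boldsymbol n,y)$ from an unknown distribution $P$ on $[N]^I\times\mathcal Y$. Set
$$\operatorname{err}(h)=P(h(\boldsymbol n)\ne y),\qquad \eta=\min_\Pi\operatorname{err}(g\circ\Pi).$$
For a dataset, $\hat\eta$ denotes the same minimum under the empirical distribution. We assume nothing about class sizes or about where the wrong labels lie. In this generality $\Pi$ need not be identifiable, so the goal is prediction.

**Definition 1.** The *sample exponent* of $g$ over a family of distributions is the infimum of all $\alpha$ with the following property. For some $C$ and every fixed $\varepsilon>0$, a polynomial-time learner attains error at most $C\eta+\varepsilon$ with probability at least $0.9$ from $O(N^\alpha)$ samples, for every distribution in the family.

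Over all distributions the exponent is at least $1$, because the tokens of one slot can be labelled arbitrarily by two values. The noise tolerance in the definition excludes methods such as Gaussian elimination.

**Definition 2.** The function $g$ is *ambiguous* if there are values $t\ne t'$ and distributions $\mu$ on $g^{-1}(t)$ and $\mu'$ on $g^{-1}(t')$ that both have pairwise independent coordinates and have the same one-dimensional marginals.

For $I=3$, none of these marginals can be a point mass, since otherwise $\mu=\mu'$. In particular, for $I=3$ and $K=2$ only parity is ambiguous. The function that [8] proves NP-hard is unambiguous. The next example shows that unambiguous functions need not reduce to two-token interactions.

**Example 1.** Take the classes to be $\mathbb Z_7$. Let $g=1$ on the triples $(x,x+d,x+3d)$ with $d\in\{1,2,4\}$, which are oriented lines of the Fano plane. Let $g=-1$ elsewhere.

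The bipartite graph $\{k_2-k_1\in\{1,2,4\}\}$ has no four-cycle. Hence every pairwise independent distribution on $g^{-1}(1)$ has a point-mass marginal, and $g$ is unambiguous.

On the other hand, the uniform distribution on the positive triples has the same two-dimensional marginals as the uniform distribution on the negative triples $(x,x+d,x+5d)$. So $g$ is not the sign of a sum of functions of two coordinates.

**Embedding models.** Our predictors are slot-wise linear in the sense of [8]. For two labels, a model of width $D$ consists of embeddings $v(i,n)\in\{\pm1\}^D$ and predicts by the sign of
$$F(\boldsymbol n)=\sum_{d=1}^D\prod_{i=1}^I v_d(i,n_i).\tag{1}$$
For more labels, we use one such score, of width at most $D$, for each pair of values. The model predicts the value that wins all its comparisons, or a fixed default if there is none. There are at most $2^{CND}$ models of width $D\ge1$.

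## 3 Learning from Nearly Linearly Many Samples

Our main result concerns arbitrary datasets.

**Theorem 1.** *Let $I=3$ and let $g$ be unambiguous. There are constants $a,C>0$, depending only on $K$, and a deterministic algorithm with the following property. Given any $S$ labelled contexts and $\varepsilon\in(0,1/2)$, it runs in time polynomial in $N,S,1/\varepsilon$ and returns an embedding model of width*
$$D\le\varepsilon^{-2}\exp\big(C(\ln N)^{1-a}\big)$$
*with training error at most $C\hat\eta+\varepsilon$.*

Thus subpolynomial overparameterization suffices for approximate fitting, even where finding consistent classes is NP-hard. The model is small enough to generalize.

**Theorem 2.** *Let $I=3$ and let $g$ be unambiguous. There is a polynomial-time learner that, for every distribution $P$ and $\varepsilon\in(0,1/2)$, attains error at most $C\eta+\varepsilon$ with probability at least $1-e^{-N}$ whenever*
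$$S\ge\varepsilon^{-4}N\exp\big(C(\ln N)^{1-a}\big).$$

For longer contexts we limit the dependence between pairs of tokens.

**Theorem 3.** *Let $I\ge3$ and let $g$ be unambiguous. There are $a,C>0$, depending only on $K$ and $I$, such that the following holds. Suppose the mutual information of $n_i$ and $n_j$ under $P$ is at most a known $J$ for all $i\ne j$. Let $\varepsilon\in(0,1/2)$ and suppose*
$$\varrho:=\frac{J+1}{\varepsilon\ln N}\le\frac1C,\qquad S\ge N^{1+C\varrho^a}.$$
*Then a polynomial-time learner attains error at most $C\eta+\varepsilon$ with probability at least $1-1/N$.*

For fixed $\varepsilon$ and $J=o(\ln N)$, this is again $N^{1+o(1)}$ samples. The assumption allows arbitrary token frequencies. It holds for every hidden Markov model with $N^{o(1)}$ states.

*Remark 1.* Theorem 1 also gives a refutation algorithm on arbitrary hypergraphs. Fix any list of at least $N\exp(C(\ln N)^{1-a})$ triples, with $C$ large, and label them independently and uniformly by two values of $g$. By a union bound, with high probability every model of the width in Theorem 1, for $\varepsilon=1/8$, has training error at least $1/3$. The output of the algorithm then certifies $\hat\eta\ge1/(5C)$. For two ternary relations, this extends nearly linear refutation under the independence condition of [9] from random to arbitrary tripartite hypergraphs. We do not obtain their sharp certified value.

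**Proof idea and overview.** It suffices to find a rank-one tensor with correlation $N^{-o(1)}$ with the labels, since boosting then produces a model of the form (1).

We first reweight the data and split the co-occurrence graph of each pair of slots into clusters with few large eigenvalues (Appendix B). This is a decomposition in the spirit of Arora, Barak and Steurer [5]. We need it for all pairs and all eigenvalue scales at once, and obtain it from a single potential function.

Next we consider features built from the hidden classes by products and by conditional expectations given one token. Conditionally on all these features, the classes are pairwise independent. If $g$ is unambiguous, the label must therefore correlate with one feature times a function of two tokens (Appendix C).

The features are unknown. However, the eigenvalue bounds let us approximate them using $N^{o(1)}$ computable rank-one tensors, with coefficients that depend only on the clusters (Appendix D). For $I=3$, any two tokens determine all three clusters of a context. The unknown coefficients can then be absorbed into a matrix problem, which is solvable efficiently. When this search fails, the reweighted data must contain many wrong labels, and we reduce their weight (Appendix E).

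## 4 Complexity-Theoretic Analysis

We use the following planted model. Let $\nu_+,\nu_-$ be fixed distributions on $\mathbb Z_q^I$, and put $N'=\lfloor N/q\rfloor$. Tokens are pairs in $[N']\times\mathbb Z_q$. The secret $\sigma$ consists of uniformly random maps $\sigma_i:[N']\to\mathbb Z_q$. A sample from $P_\sigma$ is obtained by drawing a uniform sign $y$, independent uniform $u_i\in[N']$ and $\boldsymbol x\sim\nu_y$, and setting
$$n_i=(u_i,\ x_i-\sigma_i(u_i)).\tag{2}$$
Let $Q$ be the uniform distribution on such contexts and signs.

**Conjecture 1.** *Suppose $\nu_\pm$ have full support and uniform two-dimensional marginals. For every $\delta>0$, no polynomial-time algorithm distinguishes $N^{3/2-\delta}$ samples of $P_\sigma$ from samples of $Q$ with constant advantage.*

This is the usual hardness conjecture for noisy planted constraint satisfaction, stated for a fixed alphabet. Evidence for it comes from statistical query and sum-of-squares lower bounds [13, 18].

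The oracle $\mathrm{VSTAT}(S)$ of [12] models estimation from $S$ samples. Given a function with values in $[0,1]$ and mean $p$, it returns $p$ up to an error of at most $\max(1/S,\sqrt{p(1-p)/S})$.

**Theorem 4.** *Let $I\ge3$, let $g$ be ambiguous, and fix $\eta_0,\delta\in(0,1/2)$. There is a planted model, with the two signs read as values of $g$, in which $\eta\le\eta_0$, the tokens are pairwise independent, and the following hold.*

1. *For a suitable $\mathrm{VSTAT}(N^{3/2-\delta})$ oracle, every learner making at most $\exp(N^{\delta/2})$ queries has error at least $1/2-o(1)$ with probability $1-o(1)$.*
2. *Under Conjecture 1, no polynomial-time learner attains error $1/4$ with probability $0.9$ from $N^{3/2-\delta}$ samples.*

The matching upper bound follows from known techniques [1, 7, 16]. We prove it for completeness.

**Proposition 1.** *For $I=3$, every $g$ and every $P$, a polynomial-time learner attains error at most $4\eta+\varepsilon$ with probability $0.9$ from $C\varepsilon^{-4}N^{3/2}\sqrt{\ln N}$ samples.*

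**Corollary 1.** *Assume Conjecture 1. For $I=3$, the sample exponent over all distributions is $1$ if $g$ is unambiguous and $3/2$ if $g$ is ambiguous. For any fixed $I\ge3$ and any bound $J=o(\ln N)$ on the pairwise mutual information, the exponent is $1$ if $g$ is unambiguous and at least $3/2$ otherwise.*

*Remark 2.* Our algorithm uses co-occurrence statistics that do not involve the labels, and label correlations alone do not suffice. Consider Example 1 with noiseless labels, and a learner that only queries $\mathbb E[yf(\boldsymbol n)]$, for $|f|\le1$, to accuracy $N^{-3/4+\delta/2}$. Such a learner needs more than $\exp(N^{\delta/2})$ queries to reach error $1/4$ under every distribution (Appendix F).

**Discussion of assumptions.**

- The constants come from a compactness argument and are not explicit. The algorithm is not gradient descent.
- Under Conjecture 1, Theorem 3 needs some assumption on $P$ when $I\ge4$. For binary classes, let $g=1$ exactly when $k_3=k_4$ and $k_1+k_2+k_3$ is even, and $g=-1$ otherwise. Pairwise independence on $g^{-1}(1)$ forces $k_3$ and $k_4$ to be constant, so $g$ is unambiguous. On contexts with $n_3=n_4$, and with $\Pi_3=\Pi_4$, it is three-token parity.

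## 5 Conclusion

For three-token contexts, a finite condition on the interaction guarantees efficient learning from $N^{1+o(1)}$ samples under every distribution. When the condition fails, the hard instances already have pairwise independent tokens. Under Conjecture 1, dependence between pairs of tokens therefore never raises the sample exponent for $I=3$. It remains open to classify longer contexts under arbitrary distributions, to reduce the width in Theorem 1 to a polylogarithm, and to match these guarantees by gradient-based training.

## References

[1] J. Abascal, V. Guruswami, P. Kothari. Strongly refuting all semi-random Boolean CSPs. arXiv:2009.08032.

[2] S. Allen, R. O'Donnell, D. Witmer. How to refute a random CSP. FOCS 2015.

[3] N. Alon, A. Naor. Approximating the cut-norm via Grothendieck's inequality. SIAM J. Comput., 2006.

[4] J. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn., 2015.

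[5] S. Arora, B. Barak, D. Steurer. Subexponential algorithms for Unique Games and related problems. FOCS 2010.

[6] P. Austrin, E. Mossel. Approximation resistant predicates from pairwise independence. Comput. Complexity, 2009.

[7] B. Barak, A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. COLT 2016.

[8] S. Buchholz. Learning partitions from context. NeurIPS 2024.

[9] S. O. Chan, T. d'Orsi, J. Xu. Strongly refuting random CSP without literals. arXiv:2604.27336.

[10] A. Daniely, N. Linial, S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. NeurIPS 2013.

[11] C. Domingo, O. Watanabe. MadaBoost: a modification of AdaBoost. COLT 2000.

[12] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. J. ACM, 2017.

[13] V. Feldman, W. Perkins, S. Vempala. On the complexity of random satisfiability problems with planted solutions. STOC 2015.

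[14] V. Guruswami, P. Kothari, P. Manohar. Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random. STOC 2022.

[15] E. Hazan, S. Kale, S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. COLT 2012.

[16] J.-T. Hsieh, P. Kothari, S. Mohanty. A simple and sharper proof of the hypergraph Moore bound. arXiv:2207.10850.

[17] A. Klivans, P. Long, R. Servedio. Learning halfspaces with malicious noise. JMLR, 2009.

[18] P. Kothari, R. Mori, R. O'Donnell, D. Witmer. Sum of squares lower bounds for refuting any CSP. STOC 2017.

[19] D. Kunisky. Low coordinate degree algorithms II: categorical signals and generalized stochastic block models. arXiv:2412.21155.

[20] R. Servedio. Smooth boosting and learning with malicious noise. JMLR, 2003.

[21] N. Srebro, A. Shraibman. Rank, trace-norm and max-norm. COLT 2005.

# Supplementary Material

Appendix A fixes notation. Appendices B–D prove the three main lemmas, and Appendix E derives Theorems 1–3. Appendices F and G prove the results of Section 4.

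## A Overview of Notation

Put $L=\lceil\log_2(2N)\rceil$ and $M=2^L$. Examples are indexed by $e\in[S]$, and $\hat{\mathbb E}$ is the average over them. Tokens of different slots are regarded as distinct.

- The *size* $m(u)$ of a token is $1/N$ plus the fraction of examples containing it. Sizes add over sets. The set $V_{ij}$ of tokens of slots $i$ and $j$ has size $4$.
- A *clustering* is a partition of $V_{ij}$ for each unordered pair of slots. An example is *uncut* if, for every pair, its two tokens lie in the same cluster. We call that cluster $z_{ij}$.
- A *mask* is a function $\varphi(\boldsymbol n)=\prod_i\varphi_i(n_i)$ with $|\varphi_i|\le1$. It is a *sign mask* if all $\varphi_i$ take values $\pm1$.
- A *cluster function* is a function $\theta=\prod_{i<j}\theta_{ij}(z_{ij})$ of uncut examples, with $|\theta_{ij}|\le1$.

Masks and cluster functions are each closed under products. For a clustering and $\lambda\in(0,1]$, define
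$$\rho(e)=\mathbf 1[e\text{ uncut}]\prod_{i<j}\Big(\frac4{m(z_{ij})}\Big)^\lambda.\tag{3}$$
Given weights $w:[S]\to[0,1]$, let $\mathbb P_*$ be the distribution on examples proportional to $w\rho$, with expectation $\mathbb E_*$. On its support, $z_{ij}$ is determined by $n_i$, and also by $n_j$.

## B Decomposition of the Dataset

**Lemma 1.** *Given $w\not\equiv0$ and $\lambda\in(0,1]$, one can find in polynomial time a clustering with $\hat{\mathbb E}[w\rho]\ge\hat{\mathbb E}[w]$ and the following property. Let $i\ne j$, let $Z\subseteq V_{ij}$ be a cluster of positive probability, let $|\varphi|\le1$, and let $s\ge1/L$. Then the operator*
$$T_\varphi b=\mathbb E_*[\varphi\,b(n_j)\mid n_i],$$
*acting between the $L^2$ spaces of $n_j$ and $n_i$ under $\mathbb P_*(\cdot\mid z_{ij}=Z)$, has at most $M^{22\sqrt s/\lambda}$ singular values larger than $M^{-s}$.*

*Proof.* Start with one cluster per pair, so that $\rho=1$. We split clusters without decreasing $\hat{\mathbb E}[w\rho]$, recomputing $\mathbb P_*$ after each split.

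*Candidate sets.* Fix a cluster $Z\subseteq V_{ij}$. Let $d(u)$ be the $\mathbb P_*$-probability that an example contains $u$. On the tokens of $Z$ with $d(u)>0$, define the symmetric bipartite matrix
$$A(u,v)=A(v,u)=\frac{\mathbb P_*(n_i=u,n_j=v)}{\sqrt{d(u)d(v)}}.$$
It has nonnegative entries and norm at most $1$.

For $l\in[L]$, put $\gamma=2^{-l}$ and $\alpha=\frac12(\gamma/2)^{2/\lambda}$. Note that $1/\alpha\le2^{5l/\lambda}$. For $0\le t\le L$, let $f_{t,u}$ be column $u$ of $A^t$, and define
$$U_{t,u}=\Big\{v:\ f_{t,u}(v)>\frac{\langle f_{t,u},\sqrt m\rangle}{\alpha\,m(Z)}\sqrt{m(v)}\Big\}.$$
Markov's inequality gives $m(U_{t,u})\le\alpha m(Z)$. Moreover,
$$\sum_u\sum_{v\notin U_{t,u}}f_{t,u}(v)^2\le\sum_u\frac{\langle f_{t,u},\sqrt m\rangle^2}{\alpha m(Z)}=\frac{\|A^t\sqrt m\|^2}{\alpha m(Z)}\le\frac1\alpha.\tag{4}$$
For every cluster, every $l$ and $u$, and every $t<L$, test whether the principal submatrix of $A$ on $U=U_{t,u}\cup U_{t+1,u}$ has norm larger than $\gamma$.

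*Splitting.* Suppose a test succeeds. Take a nonnegative top eigenvector of that submatrix, divide it entrywise by $\sqrt d$, and extend it by zero to a function $f$. Let $X$ and $Y$ be the smaller and the larger of $f(n_i)$ and $f(n_j)$. The eigenvalue inequality gives
$$2\mathbb E_*[XY]\ge\gamma\,\mathbb E_*[X^2+Y^2]\ge\gamma\,\mathbb E_*[Y^2].$$
By Cauchy–Schwarz, $\mathbb E_*X^2\ge(\gamma^2/4)\mathbb E_*Y^2$. As in the proof of Cheeger's inequality, integrating over the level sets of $f^2$ shows that one such set $W\subseteq U$ satisfies
$$\mathbb P_*(n_i\in W\text{ and }n_j\in W)\ge\frac{\gamma^2}4\,\mathbb P_*(n_i\in W\text{ or }n_j\in W)>0.\tag{5}$$

Replace $Z$ by $W$ and $Z\setminus W$. Both are nonempty, because $0<m(W)\le2\alpha m(Z)<m(Z)$. The weight of each example inside $W$ is multiplied by at least $(2\alpha)^{-\lambda}=4/\gamma^2$. By (5), their new total weight is at least the old weight of all examples touching $W$. Examples not touching $W$ lose no weight. Hence $\hat{\mathbb E}[w\rho]$ does not decrease. Each split adds a cluster, so there are at most $I^2N$ splits.

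*The final clustering.* Now all tests fail. Fix $Z$ and $l$, and put $G_t^2=\sum_u\|\mathbf 1_{U_{t,u}}f_{t,u}\|^2$. In the identity $f_{t+1,u}=Af_{t,u}$, split $f_{t,u}$ into its parts on and off $U_{t,u}$. The failed tests and (4) give
$$G_{t+1}\le\gamma G_t+\alpha^{-1/2},\qquad G_0\le\sqrt{2N}.$$
Take $t=\lceil L/l\rceil$. Then $G_t\le1+2\alpha^{-1/2}$. Using (4) again, $\|A^t\|_F\le4\alpha^{-1/2}$, and therefore
$$\operatorname{tr}A^{2t}\le16/\alpha\le2^{9l/\lambda}.$$

The symmetric bipartite matrix of $T_\varphi$ is bounded entrywise in absolute value by $A$. Its $2t$-th power thus obeys the same trace bound. Since $t\le2L/l$, the number of singular values above $M^{-s}$ is at most $2^{9l/\lambda+4sL^2/l}$.

For $s\le1$, choose $l=\lceil L\sqrt s\rceil\le2L\sqrt s$, which gives the claim. For $s>1$, the dimension bound $N$ suffices. $\square$

## C Correlations Forced by Unambiguity

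Fix two distinct level sets $G_+,G_-$ of an unambiguous $g$. Consider a finite probability space carrying a context $\boldsymbol n$, a sign $y$, and a variable $H\in\{0,1\}$. For any $\Pi$, put $\boldsymbol x=\Pi(\boldsymbol n)$. The variable $H$ is needed only for Theorem 3.

We define formal expressions called *terms*, together with their values, by three rules.

1. The constant $1$ is a term.
2. A product of two terms is a term.
3. If $\tau$ is a term, $i\ne j$ and $k\in[K]$, then $\mathbb E[H\tau\mathbf 1(x_j=k)\mid n_i]$ is a term. We say it is *rooted at $i$*.

There are countably many terms, and their values lie in $[0,1]$.

**Lemma 2.** *There are $c\in(0,1)$ and a finite set $\mathcal T$ of terms, depending only on $K$ and $I$, with the following property. Whenever $\mathbb P(H=1,\ \boldsymbol x\in G_y)\ge1-c$, there are $\tau\in\mathcal T$, $i\ne j$ and $k,k'\in[K]$ such that*
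$$\big|\mathbb E[yH\tau\,\mathbf 1(x_i=k)\mathbf 1(x_j=k')]\big|\ge c.\tag{6}$$

*Proof.* There are finitely many possible pairs $G_\pm$, so we may fix one. Suppose the claim fails. Take a sequence of counterexamples with $c\to0$ and with $\mathcal T$ increasing to the set of all terms.

Let $\boldsymbol\zeta$ be the vector of all rooted terms, and let $\boldsymbol\zeta^i$ be the subvector of those rooted at $i$. Every monomial in $\boldsymbol\zeta$ is a term. The tuple $(\boldsymbol x,y,H,\boldsymbol\zeta)$ takes values in a fixed compact metrizable space, so its laws converge weakly along a subsequence.

In the limit, $H=1$ and $\boldsymbol x\in G_y$ almost surely, and the expectation in (6) vanishes for every monomial $\tau$. Polynomials in $\boldsymbol\zeta$ are dense in the continuous functions. Hence
$$\mathbb E[y\,\mathbf 1(x_i=k)\mathbf 1(x_j=k')\mid\boldsymbol\zeta]=0.\tag{7}$$

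Fix a monomial $\tau$, slots $i\ne j$ and a class $k'$. Let $\zeta'$ be the coordinate of $\boldsymbol\zeta^i$ obtained from $\tau,j,k'$ by rule 3. Before the limit, $x_i$ and $\boldsymbol\zeta^i$ are functions of $n_i$. Thus, for every continuous $f$,
$$\mathbb E[H\tau\mathbf 1(x_j=k')f(x_i,\boldsymbol\zeta^i)]=\mathbb E[\zeta'f(x_i,\boldsymbol\zeta^i)].$$
This identity passes to the limit. There it extends to bounded Borel $f$, because both sides define finite measures.

Working in the limit, put $p_i(k)=\mathbb P(x_i=k\mid\boldsymbol\zeta^i)$ and take $f=\mathbf 1(x_i=k)-p_i(k)$. The right-hand side vanishes. Since $\tau$ was arbitrary,
$$\mathbb P(x_i=k,x_j=k'\mid\boldsymbol\zeta)=p_i(k)\,\mathbb P(x_j=k'\mid\boldsymbol\zeta).$$
Summing over $k'$ shows that $p_i(k)=\mathbb P(x_i=k\mid\boldsymbol\zeta)$, and the same holds for $j$. Together with (7), we obtain
$$\mathbb P(y=\pm1,\ x_i=k,\ x_j=k'\mid\boldsymbol\zeta)=\tfrac12p_i(k)p_j(k').$$
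For almost every $\boldsymbol\zeta$, the conditional laws of $\boldsymbol x$ given $y=1$ and given $y=-1$ are therefore pairwise independent with equal marginals. They are supported on $G_+$ and $G_-$. This contradicts unambiguity. $\square$

## D Approximating Terms without Knowing the Classes

Fix the clustering from Lemma 1, and evaluate terms under $\mathbb P_*$. All identities in this appendix are meant on the support of $\mathbb P_*$. We specify $H$ and a set of masks $\Psi$ as follows.

- If $I=3$, let $H=1$ and $\Psi=\{1\}$.
- If $I\ge4$, fix a parameter $R\ge1$ and call a cluster *heavy* if its size is at least $1/R$. Let $H$ indicate that all $z_{ij}$ are heavy. For every choice of heavy clusters $(Z_{ij})_{i<j}$, put the mask $\prod_{i<j}\mathbf 1(n_i\in Z_{ij})$ into $\Psi$. Then $H=\sum_{\psi\in\Psi}\psi$ and $|\Psi|\le(4R)^{I^2}$.

In both cases, for all $i\ne j$ and every cluster function $\theta$, we can write
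$$H\theta=\sum_{\psi\in\Psi}\psi\,\theta_\psi\,b_\psi(n_j),\tag{8}$$
where $|b_\psi|\le1$ and $\theta_\psi$ is a cluster function determined by $n_i$.

Indeed, if $I=3$ and $l$ is the third slot, take $\theta_\psi=\theta_{il}(z_{il})$ and $b_\psi=\theta_{ij}(z_{ij})\theta_{jl}(z_{jl})$. If $I\ge4$, then $\theta$ is constant on the support of each $\psi$. We take that constant as $\theta_\psi$ and set $b_\psi=1$.

For a set of masks $\Phi$, define
$$\mathcal K(\Phi)=\operatorname{conv}\{\varphi\theta:\ \varphi\in\Phi,\ \theta\text{ a cluster function}\}.$$
This set is symmetric, and its elements are bounded by $1$. Let $\kappa(s)=100(s+\sqrt s)/\lambda$, and let $\kappa^r$ be its $r$-fold iterate.

**Lemma 3.** *For every term $\tau$ there is an integer $r$, depending only on its formal expression, such that the following holds. Let $s\ge1/L$ satisfy $|\Psi|\le M^s$, and put $B=M^{\kappa^r(s)}$. In time polynomial in $N,S,B$, one can compute a set $\Phi$ of at most $B$ masks such that, for every $\Pi$, the value of $\tau$ is within $L^1(\mathbb P_*)$-distance $M^{-s}$ of $B\,\mathcal K(\Phi)$.*

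*Proof.* We use induction over the three rules. The function $\kappa$ is increasing and satisfies $\kappa(s)\ge100s$. So sums and compositions of its iterates are bounded by further iterates, uniformly in $\lambda$. Also note that $M^s\ge2$. For $\tau=1$, take $\Phi=\{1\}$.

*Products.* Let $\tau=\tau_1\tau_2$. Apply the induction hypothesis to $\tau_1$ with parameter $2s$, obtaining an approximant $\tilde\tau_1\in M^u\mathcal K(\Phi_1)$. Then apply it to $\tau_2$ with parameter $2s+u$, obtaining $\tilde\tau_2\in M^{u'}\mathcal K(\Phi_2)$. We have
$$\|\tau_1\tau_2-\tilde\tau_1\tilde\tau_2\|_1\le\|\tau_1-\tilde\tau_1\|_1+M^u\|\tau_2-\tilde\tau_2\|_1\le2M^{-2s}\le M^{-s}.$$
The product $\tilde\tau_1\tilde\tau_2$ lies in $M^{u+u'}\mathcal K(\Phi_1\Phi_2)$, and $|\Phi_1\Phi_2|\le M^{u+u'}$.

*Conditional expectations.* Let $\tau=\mathbb E_*[H\tau_0\mathbf 1(x_j=k)\mid n_i]$. Replace $\tau_0$ by an approximant in $M^u\mathcal K(\Phi_0)$ obtained with parameter $2s$. This changes $\tau$ by at most $M^{-2s}$ in $L^1$. For $\varphi\in\Phi_0$ and a cluster function $\theta$, equation (8) gives
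$$\mathbb E_*[H\varphi\theta\mathbf 1(x_j=k)\mid n_i]=\sum_{\psi\in\Psi}\theta_\psi\,T_{\varphi\psi}b'_\psi,\qquad|b'_\psi|\le1.\tag{9}$$

Put $\gamma=M^{-(u+4s)}$ and $d=\lfloor M^{22\sqrt{u+4s}/\lambda}\rfloor$. Fix $\varphi$ and $\psi$. On each cluster $Z\subseteq V_{ij}$, compute orthonormal left singular functions $f_{Z,1},f_{Z,2},\dots$ of $T_{\varphi\psi}$ for the singular values above $\gamma$. By Lemma 1 there are at most $d$ of them, and we pad the list with zeros. For every $|b|\le1$,
$$\Big\|T_{\varphi\psi}b-\sum_{l\le d}c_l(Z)f_{Z,l}\Big\|_{L^2(\mathbb P_*(\cdot\mid Z))}\le\gamma$$
with coefficients $|c_l(Z)|\le1$.

Clip each $f_{Z,l}$ to $[-d/\gamma,d/\gamma]$. Its second moment is at most $1$, so this changes it by at most $\gamma/d$ in $L^1$. Define a mask $\varphi_l(n_i)$ as $\gamma/d$ times the clipped function of the cluster containing $n_i$, and as zero on tokens of probability zero. These masks do not depend on $b$ or $\Pi$. Averaging over clusters gives
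$$\Big\|T_{\varphi\psi}b-\frac d\gamma\sum_{l\le d}\varphi_l\,c_l(z_{ij})\Big\|_{L^1(\mathbb P_*)}\le2\gamma.$$

Let $\Phi$ collect these masks for all $\varphi$ and $\psi$, so that $|\Phi|\le M^{u+s}d$. Each $\theta_\psi c_l(z_{ij})$ is a cluster function. Substituting in (9) therefore approximates $\tau$ by an element of $M^{u+s}d^2\gamma^{-1}\mathcal K(\Phi)$. The total error is at most
$$M^{-2s}+2\gamma M^{u+s}\le M^{-s}.$$
All exponents of $M$ that occur are bounded by an iterate of $\kappa$ at $s$. $\square$

## E Proofs of the Main Results

Take $c$ and $\mathcal T$ from Lemma 2. Let $r$ be large enough for Lemma 3 to hold for all $\tau\in\mathcal T$, and put $a=2^{-r}/3$. We use parameters satisfying
$$s\ge\frac{\log_2(2/c)}L,\qquad|\Psi|\le M^s,\qquad\lambda:=s^a\le\min\Big(\frac1{40000},\frac1{I^2}\Big).\tag{10}$$
For $u\le1$ we have $\kappa(u)\le200\sqrt u/\lambda$. By induction, $\kappa^j(s)\le(200/\lambda)^2s^{2^{-j}}\le40000\lambda\le1$ for all $j\le r$. Thus Lemma 3 applies with $B\le M^{40000\lambda}\le M$.

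We need one result of Alon and Naor [3]. There are an absolute constant $c_0>0$ and a deterministic polynomial-time algorithm that, given a real matrix $A$, finds sign vectors $b,b'$ with
$$b^\top Ab'\ge c_0\max_{\|f\|_\infty,\|f'\|_\infty\le1}f^\top Af'.$$

Let $\rho_{\max}=(4N)^{\lambda I(I-1)/2}\le M^{I^2\lambda}$, and put $\bar\rho=\rho/\rho_{\max}\in[0,1]$.

**Lemma 4.** *Assume (10), and let $\beta=M^{-C\lambda}$ for a large enough $C$. Given signs $y$ and weights $w\not\equiv0$, a deterministic polynomial-time algorithm finds the clustering of Lemma 1 and a sign mask $h$ such that:*

1. *$\hat{\mathbb E}[w\bar\rho]\ge\beta\,\hat{\mathbb E}[w]$.*
2. *If $\mathbb P_*(H=1,\ \Pi(\boldsymbol n)\in G_y)\ge1-c$ for some $\Pi$, then $\hat{\mathbb E}[wyh]\ge\beta\,\hat{\mathbb E}[w]$.*

*Proof.* The first claim follows from Lemma 1.

For the second, Lemma 2 provides a term satisfying (6) under $\mathbb P_*$. Replace it by the approximant from Lemma 3, at a cost of at most $M^{-s}\le c/2$. By convexity, (6) then holds with some $\varphi\theta$, where $\varphi\in\Phi$, in place of $\tau$, and with $c/(2B)$ in place of $c$. By (8), there are $\psi\in\Psi$ and functions $f,f'$ bounded by $1$ such that
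$$\mathbb E_*[y\varphi\psi\,f(n_i)f'(n_j)]\ge\frac c{2B|\Psi|}.$$
Run the Alon–Naor algorithm for all $\tau\in\mathcal T$, $\varphi$, $\psi$ and $i\ne j$, and keep the best result. This gives a mask $h_0$ with $\mathbb E_*[yh_0]\ge c_0c/(2B|\Psi|)$. Since $M^\lambda\ge M^s\ge2$, constants can be absorbed into $\beta$, and we obtain $\hat{\mathbb E}[w\bar\rho yh_0]\ge\beta\hat{\mathbb E}[w]$.

It remains to replace $\bar\rho h_0$ by a sign mask. Give every cluster an independent uniform sign $\sigma(Z)$. Writing $Z_{ij}(u)$ for the cluster of $u$ in $V_{ij}$, we have on all examples
$$\bar\rho=\mathbb E_\sigma\prod_{i<j}\sigma(Z_{ij}(n_i))\,\sigma(Z_{ij}(n_j))\,\big(N\,m(Z_{ij}(n_i))\big)^{-\lambda}.$$
For each $\sigma$ the product is a mask. Fix the signs one at a time by conditional expectations, without decreasing the correlation. Finally, the correlation of a mask is affine in each entry of each factor. These entries can therefore be rounded to $\pm1$ one at a time without loss. $\square$

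The next lemma combines smooth boosting [11, 20] with soft outlier removal [17].

**Lemma 5.** *Assume (10). Let $\mathcal B\subseteq[S]$ contain all examples mislabelled by some fixed $g\circ\Pi$. Suppose that for every $w$ with $\hat{\mathbb E}w\ge\varepsilon$, the clustering of Lemma 1 satisfies*
$$\mathbb P_*(H=0,\ e\notin\mathcal B)\le c/2.\tag{11}$$
*Then, without knowing $\Pi$ or $\mathcal B$, one can find in polynomial time an embedding model of width at most $(\beta\varepsilon)^{-2}$ with training error at most $C(|\mathcal B|/S+\varepsilon)$.*

*Proof.* Fix two values of $g$ and encode them as $y=\pm1$. Let $\omega_0(e)=1$ if $e$ has one of these labels. Otherwise let $\omega_0(e)=0$ and choose $y$ arbitrarily.

Let $\ell$ be the loss with $\ell(x)=0$ for $x\ge1$ and $\ell'(x)=-\min(1,(1-x)_+)$. It is nonnegative, $\ell(0)=1/2$, and $\ell'$ is $1$-Lipschitz.

Start with $F=0$ and $\omega=\omega_0$. In each round put $w=-\omega\,\ell'(yF)$, and stop if $\hat{\mathbb E}w<\varepsilon$. Otherwise apply Lemma 4 and update as follows.

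- If $\hat{\mathbb E}[wyh]\ge\beta\hat{\mathbb E}w$, replace $F$ by $F+\beta\varepsilon h$.
- Otherwise, replace $\omega$ by $\omega-w\bar\rho$, which is nonnegative.

The potential $\hat{\mathbb E}[\omega\ell(yF)]$ is initially at most $1/2$. Rounds of the first kind lower it by at least $(\beta\varepsilon)^2/2$, and rounds of the second kind do not raise it. So there are at most $(\beta\varepsilon)^{-2}$ rounds of the first kind. Rounds of the second kind lower $\hat{\mathbb E}\omega$ by at least $\beta\varepsilon$, so there are at most $(\beta\varepsilon)^{-1}$ of them.

In a round of the second kind, Lemma 4 and (11) imply $\mathbb P_*(\mathcal B)\ge c/2$. The removed weight is proportional to $\mathbb P_*$, so at least a fraction $c/2$ of it comes from $\mathcal B$. Hence $\hat{\mathbb E}[\omega_0-\omega]\le2|\mathcal B|/(cS)$ at all times.

At termination, $w=\omega$ wherever $yF\le0$. Therefore
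$$\hat{\mathbb E}[\omega_0\mathbf 1(yF\le0)]\le\hat{\mathbb E}[\omega_0-\omega]+\hat{\mathbb E}w\le\frac{2|\mathcal B|}{cS}+\varepsilon.$$
The score $F/(\beta\varepsilon)$ has the form (1). Repeat this for all pairs of values. An example is classified correctly if its label wins all its comparisons, so summing the bounds proves the lemma. $\square$

*Proof of Theorem 1.* Here $H=1$ and $|\Psi|=1$, so (11) is automatic. Take $s=\log_2(2/c)/L$. Then (10) holds for all $N$ above a constant, and smaller $N$ can be padded with unused tokens. We have $1/\beta\le\exp(C(\ln N)^{1-a})$. Apply Lemma 5 with $\mathcal B$ the set of errors of a best $\Pi$, and rescale $\varepsilon$. $\square$

*Proof of Theorem 2.* Apply Hoeffding's inequality to the at most $2^{CND}$ models and to one optimal $g\circ\Pi$. With probability at least $1-e^{-N}$, all their empirical errors are within $C\sqrt{ND/S}$ of their true errors. Combine this with Theorem 1 and rescale $\varepsilon$. $\square$

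*Proof of Theorem 3.* The case $I=3$ follows from Theorem 2, so let $I\ge4$. Write $P_i$ and $P_{ij}$ for the marginals of the context. Put $\Theta=e^{(J+1)/\varepsilon}$, and call a context *typical* if
$$P_{ij}(n_i,n_j)\le\Theta P_i(n_i)P_j(n_j)\quad\text{for all }i\ne j.$$
The negative part of $\ln(P_{ij}/P_iP_j)$ has expectation at most $1$, so its positive part has expectation at most $J+1$. By Markov's inequality, atypical contexts have probability at most $I^2\varepsilon$.

Let $\mathcal B$ consist of the examples that are atypical or mislabelled by a fixed optimal $g\circ\Pi$. Choose $R=(C_1\Theta/\varepsilon)^2$ and $s=C_2\varrho$, with $C_1$ large and then $C_2$ large. Then $(4R)^{I^2}\le M^s$, and the assumption on $\varrho$ gives (10). Also $1/\varepsilon\le M^\lambda$ and $L\le2^{L^{1-a}}\le M^\lambda$. By the assumption on $S$, we may suppose $S\ge NM^{C_3\lambda}$ for any prescribed constant $C_3$.

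Put $\xi=C\sqrt{N\ln N/S}$. With probability at least $1-1/(2N)$, the following hold.

1. $|\mathcal B|/S\le\eta+I^2\varepsilon+\xi$.
2. $P_i(u)\le2m(u)$ for every token $u$ of every slot $i$.
3. For every family of disjoint sets $Z\subseteq V_{ij}$, the fraction of examples that are typical and have $n_i,n_j$ in a common set is at most $\Theta\sum_ZP_i(Z)P_j(Z)+\xi$.

The first and third statements follow from Hoeffding's inequality, since there are at most $(2N+1)^{2N}$ families per pair. The second is trivial if $P_i(u)\le2/N$. Otherwise Chernoff's bound shows that it fails with probability at most $e^{-S/(4N)}$.

By statements 2 and 3, in every clustering the fraction of examples that are typical, uncut, and have a cluster of size at most $\alpha$ is at most $I^2(2\Theta\alpha+\xi)$. If the smallest cluster of an example has size in $(\alpha/2,\alpha]$, then $\rho\le\min(\sqrt{8/\alpha},\rho_{\max})$, because $\lambda\le1/I^2$. Sum over the at most $L$ values $\alpha=2^{-l}/R\ge1/N$, $l\ge0$. This gives
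$$\hat{\mathbb E}[w\rho\,\mathbf 1(H=0,\ e\notin\mathcal B)]\le C\big(\Theta R^{-1/2}+L\xi M^{I^2\lambda}\big)\le c\varepsilon/2$$
for large $C_1$ and $C_3$. Since $\hat{\mathbb E}[w\rho]\ge\hat{\mathbb E}w\ge\varepsilon$, condition (11) follows.

Lemma 5 now yields a model of width $M^{C\lambda}$ with training error at most $C(\eta+\varepsilon)$. For large $C_3$, the union bound from the proof of Theorem 2 shows that its true error is larger by at most $\varepsilon$. Rescaling $\varepsilon$ completes the proof. $\square$

## F Proofs of the Lower Bounds

The statistical query argument follows the approach of [13], and the reduction from learning follows [10]. Constants in this appendix may depend on the planted model. Inner products are taken in $L^2(Q)$, and tokens are written $n_i=(u_i,b_i)$.

**Lemma 6.** *Let $h_\pm:\mathbb Z_q^I\to\mathbb R$ have Fourier support on characters with at least three nontrivial components. Put $h_\sigma(\boldsymbol n,y)=h_y((b_i+\sigma_i(u_i))_i)$. For fixed $\delta\in(0,1/2)$, large $N$, and every $f$,*
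$$\mathbb P_\sigma\Big(\langle f,h_\sigma\rangle^2>\frac{\|f\|^2}{2N^{3/2-\delta}}\Big)\le\exp(-2N^{\delta/2}).$$

*Proof.* Assume $\|f\|=1$. Let $k$ be even and let $\sigma'$ be an independent copy of $\sigma$. Then
$$\mathbb E\langle f,h_\sigma\rangle^k=\langle f^{\otimes k},\mathbb Eh_\sigma^{\otimes k}\rangle\le\big(\mathbb E\langle h_\sigma,h_{\sigma'}\rangle^k\big)^{1/2}.$$
Orthogonality of characters gives
$$\langle h_\sigma,h_{\sigma'}\rangle=\sum_\chi\mathbb E_y|\hat h_y(\chi)|^2\prod_{i=1}^I\frac1{N'}\sum_{u=1}^{N'}\chi_i\big(\sigma_i(u)-\sigma_i'(u)\big).$$
The factors in each product are independent and bounded by $1$. A factor with nontrivial $\chi_i$ is an average of independent, centred, bounded variables, so its $L^k$ norm is at most $C\sqrt{k/N}$. Hence the whole expression has $L^k$ norm at most $C(k/N)^{3/2}$.

By Markov's inequality, the probability in the lemma is at most $(Ck^{3/2}N^{-\delta})^{k/2}$. Take $k=2\lceil N^{\delta/2}\rceil$. $\square$

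*Proof of Theorem 4.* Let $\mu_\pm$ witness ambiguity, with values $t_\pm$ and common marginals $p_i$. For each $i$, partition $[0,1)$ into intervals of lengths $p_i(k)$. Draw $\boldsymbol k\sim\mu_y$, and then draw each $U_i$ independently and uniformly from interval $k_i$. The $U_i$ are uniform and pairwise independent, and so are $x_i=\lfloor qU_i\rfloor\in\mathbb Z_q$.

Let $\pi_i(x)$ be the index of the interval containing $x/q$. Then $\pi_i(x_i)\ne k_i$ with probability at most $K/q$. Choose $q\ge2IK/\eta_0$, and obtain $\nu_y$ by mixing the law of $\boldsymbol x$ with the uniform distribution at weight $\eta_0/2$.

The distributions $\nu_\pm$ satisfy the hypotheses of Conjecture 1. In model (2) the tokens are pairwise independent. The classes $\Pi_i(u,b)=\pi_i(b+\sigma_i(u))$ give error at most $\eta_0$ for the labels $t_y$.

*Part 1.* Put $S=N^{3/2-\delta}$. Lemma 6 applies to $h_y=q^I\nu_y-1$, and $1+h_\sigma$ is the density of $P_\sigma$ with respect to $Q$. For a query $f$, write $p_0=\mathbb E_Qf$, $p=\mathbb E_{P_\sigma}f$ and $\Delta=p-p_0=\langle f-p_0,h_\sigma\rangle$. Outside the exceptional event of Lemma 6,
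$$\Delta^2\le\frac{p_0(1-p_0)}{2S}\le\frac{p(1-p)+|\Delta|}{2S}.$$
This implies $|\Delta|\le\max(1/S,\sqrt{p(1-p)/S})$, so $p_0$ is a valid answer.

Let the oracle answer $p_0$ whenever this is valid, and fix the learner's randomness. If all answers equal $p_0$, the queries and the output do not depend on $\sigma$. Take a union bound over these queries and the error indicator of this output. With probability $1-o(1)$, all these answers are valid and the error under $P_\sigma$ is within $o(1)$ of the error under $Q$. The latter is at least $1/2$.

*Part 2.* Run the learner and test its output on $N$ fresh samples. Under $Q$, every predictor has error at least $1/2$. A successful learner would thus distinguish $P_\sigma$ from $Q$ using at most $N^{3/2-\delta/2}$ samples, contradicting Conjecture 1. $\square$

*Proof of Remark 2.* Use (2) with $q=7$ and with the two uniform distributions of Example 1 as $\nu_\pm$. The classes $\Pi_i(u,b)=b+\sigma_i(u)$ make no errors. We have $\mathbb E[yf]=\langle f,h_\sigma\rangle$ for $h_+=h_-=7^3(\nu_+-\nu_-)/2$. Since the two-dimensional marginals of $\nu_\pm$ agree, Lemma 6 applies. As above, with probability $1-o(1)$ zero is a valid answer to every query, and the output has correlation $o(1)$ with $y$. $\square$

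*Proof of Corollary 1.* The upper bounds are Theorems 2 and 3 and Proposition 1. For ambiguous $g$ and a learner with constant $C$, apply Theorem 4 with $C\eta_0\le1/8$ and take $\varepsilon=1/8$. The lower bound $1$ uses distributions in which only one slot varies, so it also holds when $J=0$. $\square$

## G Proof of Proposition 1

We combine the relaxation of [7], the treatment of repeated pairs in [1], and the reweighting of [16].

Let $\mathcal R$ be the set of tensors $X(u,v,w)=\tilde{\mathbb E}[a_ub_vc_w]$, where $\tilde{\mathbb E}$ is a degree-six pseudo-expectation over sign variables. This means a normalized linear functional on polynomials of degree at most six that is nonnegative on squares and respects $a_u^2=b_v^2=c_w^2=1$. The set $\mathcal R$ is convex and contains all masks. Hence $\mathbf 1(g\circ\Pi=t)\in K^3\mathcal R$.

For each $t\in\mathcal Y$, minimize the empirical mean of $|X_t(\boldsymbol n)-\mathbf 1(y=t)|$ over $X_t\in K^3\mathcal R$. This is a semidefinite program. Predict a value maximizing $X_t(\boldsymbol n)$. A mistake forces one of the losses to be at least $1/2$, while the losses of an optimal $g\circ\Pi$ sum to $2\eta$ in expectation. By symmetrization, contraction and Markov's inequality, it suffices to show, for every list of contexts and independent uniform signs $\sigma_e$, that
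$$\mathbb E_\sigma\sup_{X\in\mathcal R}\frac1S\sum_e\sigma_eX(\boldsymbol n^e)\le C\varepsilon.\tag{12}$$

Let $l=\lceil\varepsilon^{-2}\rceil$. Greedily remove groups of $l$ examples that share $(u,w)$ or share $(v,w)$. On groups of either kind, $X$ is an inner product of unit vectors indexed by the group and by the remaining token. Grothendieck's inequality and a union bound over sign vectors bound their contribution to (12) by $C\sqrt{1/l+N/S}$.

Split the remaining examples into at most $2N$ blocks, each with a common $w$ and at most $d=\lceil S/N\rceil$ examples. Within a block, every $u$ and every $v$ occurs fewer than $l$ times. For block $k$, define the symmetric $N^2\times N^2$ matrix
$$A_k=\sum_{e\ne e'\text{ in block }k}\sigma_e\sigma_{e'}E_{(u_e,v_{e'}),(u_{e'},v_e)},$$
where $E$ denotes a matrix unit. Put $x=a\otimes b$. By Cauchy–Schwarz, the square of the remaining sum $\sum_e\sigma_eX(\boldsymbol n^e)$ is at most
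$$2N\Big(S+\tilde{\mathbb E}\,x^\top\sum_kA_k\,x\Big).\tag{13}$$

Let the diagonal matrix $\Delta_k$ count the summands in each row of $A_k$. Its entries are at most $l^2$, so $\|A_k\|\le l^2$ and $A_k^2\preceq l^2\Delta_k$. Put $\bar d=Sd/N^2$ and $\Gamma=\sum_k\Delta_k+\bar d\,\mathrm{Id}$. Then $\operatorname{tr}\Gamma\le2Sd$.

The matrices $Y_k=\Gamma^{-1/2}A_k\Gamma^{-1/2}$ are independent and centred. Both $\|Y_k\|$ and $\|\sum_kY_k^2\|$ are at most $l^2/\bar d$. The matrix Bernstein inequality [4] gives
$$\mathbb E\Big\|\sum_kY_k\Big\|\le C(\vartheta+\vartheta^2),\qquad\vartheta=l\sqrt{\frac{\ln N}{\bar d}}\le\frac{lN^{3/2}\sqrt{\ln N}}S\le\varepsilon^2.$$
Finally, $\tilde{\mathbb E}\,x^\top\sum_kA_kx\le\|\sum_kY_k\|\operatorname{tr}\Gamma$ for every pseudo-expectation. By (13), the remaining examples contribute at most $C\sqrt{N/S+\varepsilon^2}$ to (12). This proves (12), and rescaling $\varepsilon$ finishes the proof. $\square$
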